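# Lower Bounds and Sharp Angle Thresholds for Dual Cone Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Cone Gradient Descent (DCGD) trains physics-informed neural networks with updates that conflict with neither the residual gradient nor the boundary gradient. In this paper, we ask how much faster any method with this property can be. Suppose that the angle between the two gradients never exceeds $\bar\phi\in(\pi/2,\pi)$ and that the total loss is a quadratic with condition number $\kappa$. DCGD (Projection) then contracts the loss by $1-\sin^2\bar\phi/\kappa$ per step. We prove that the order $1/\kappa$ is optimal in the worst case for every such $\bar\phi$, in a dimension depending only on $\bar\phi$. In the plane, the constant is also asymptotically optimal as $\bar\phi\to\pi$. The bounds cover randomized methods that know the total loss in closed form, take steps of any length, and use any prescribed number of derivative queries. The hard instances are smooth, have a common minimizer, and have a nonconvex boundary loss. We also locate the transition. For $\bar\phi\le\pi/2$, two conflict-free steps minimize any positive definite quadratic total loss. In dimension $d\ge2$, a linear rate independent of $\kappa$ is attainable if $\cos\bar\phi>-1/\sqrt d$ and unattainable if $\cos\bar\phi<-1/\sqrt d$.

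## 1 Introduction

Physics-informed neural networks (PINNs) [1] are trained on the sum of a PDE residual loss and a boundary loss, and a gradient step on the sum can increase one of the two terms. Hwang and Lim [2] addressed this by confining each update to the dual cone of the two gradients. They gave three update rules, obtained an $O(1/\sqrt T)$ rate for the gradient norm, and asked whether the cone contains a more powerful rule.

There is reason to expect one. Their rules use only the plane spanned by the two current gradients, whereas the dual cone leaves every direction orthogonal to that plane unrestricted. Momentum or curvature information could exploit this freedom. Indeed, Xiao et al. [3] project the proposals of adaptive and curvature-based optimizers onto the dual cone and report good empirical results.

In this paper, we show that once the gradients may conflict, this freedom does not improve the worst-case dependence on the condition number, provided the dimension exceeds a bound set by the angle. We fix a quadratic total loss and reveal it to the method, so that an unconstrained Newton step would finish at once. Only its splitting into two losses, one of them nonconvex, is unknown. We construct norms that no conflict-free step can reduce quickly, and we realize them by smooth splittings whose conflict angle is bounded everywhere. This yields lower bounds that match DCGD (Projection) and shows that the $1/\sqrt T$ rate is tight already for convex quadratic total losses. We then give an algorithm that is fast under mild conflict, and we identify the exact angle in each dimension at which dependence on the condition number becomes unavoidable.

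## 2 Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\angle(\cdot,\cdot)$ for the Euclidean inner product, norm and angle on $\mathbb R^d$, where $d\ge2$. For $H\succ0$, let $\|x\|_H^2=\langle x,Hx\rangle$. The dual of a norm $V$ is $V^*(n)=\max_{V(x)\le1}\langle n,x\rangle$. The open ball with center $p$ and radius $r$ is $B(p,r)$.

**Related Works.** For two losses, MGDA [4], PCGrad [5], ConFIG [6] and UPGrad [7] all produce directions in the dual cone. Hu et al. [8] give a unified convergence analysis of non-conflicting aggregation rules.

The closest lower bounds are those of Sampaio [9], who transfers single-objective hard instances, including those of Carmon et al. [10], to Pareto stationarity. Those bounds apply equally to methods that ignore conflict, and in the strongly convex case they have the accelerated order $\sqrt\kappa$. They therefore do not measure the cost of the dual cone constraint. Our bounds have order $\kappa$, hold in fixed dimension, and concern problems that are trivial without the constraint. Rates for descent along inexact gradients [11] also involve an angle, but there the search direction is imposed on the method.

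Our proofs borrow resisting oracles [12], Yao's averaging argument [13], and the sawtooth perturbations of convex integration [14]. Hiding favorable points from local queries is in the spirit of Kornowski and Shamir [15].

**Physics-Informed Neural Networks and DCGD.** The total loss is $\mathcal L=\mathcal L_r+\mathcal L_b$. As in the convergence analysis of [2], the two terms are general differentiable functions and no PDE structure is used. The dual cone at the iterate $\theta_t$ is
$$\mathbf K_t^*=\{u:\ \langle u,\nabla\mathcal L_r(\theta_t)\rangle\ge0,\ \langle u,\nabla\mathcal L_b(\theta_t)\rangle\ge0\}.$$
DCGD (Projection) sets $\theta_{t+1}=\theta_t-\lambda g_t^{\rm dual}$. If $\nabla\mathcal L(\theta_t)\in\mathbf K_t^*$, then $g_t^{\rm dual}=\nabla\mathcal L(\theta_t)$. Otherwise, $g_t^{\rm dual}$ is the component of $\nabla\mathcal L(\theta_t)$ orthogonal to the gradient with which it conflicts.

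We call a splitting $(\mathcal L_r,\mathcal L_b)$ of $\mathcal L$ **$\bar\phi$-admissible** if $\angle(\nabla\mathcal L_r,\nabla\mathcal L_b)\le\bar\phi$ wherever both gradients are nonzero. Throughout, $\bar\phi<\pi$. The number $\pi-\bar\phi$ plays the role of the conflict threshold in [2].

Except in Proposition 4.5, the total loss is
$$\mathcal L(\theta)=\tfrac12\langle\theta,H\theta\rangle,\qquad H=\operatorname{diag}(h_1,\dots,h_d),\qquad 1=h_1\le\dots\le h_d=\kappa. \tag{1}$$

## 3 Observations and Issues in Accelerating DCGD

This section describes the obstruction informally. The Newton step for (1) moves to the origin, and it is conflict-free exactly when $\theta_t\in\mathbf K_t^*$. This always holds if both losses are convex and minimized at the origin. A hard instance with a common minimizer therefore needs a nonconvex term.

Suppose that $-\nabla\mathcal L_b(\theta_t)$ is an outer normal at $\theta_t$ to a ball of some norm $V$. Then no conflict-free step, however long, enters the interior of that ball. The angle bound permits such a boundary gradient only if the normal makes an angle of at least $\pi-\bar\phi$ with $\nabla\mathcal L(\theta_t)$.

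For example, take $H=\operatorname{diag}(1,\kappa)$ and $V(x)=|x_1|+|x_2|$. On most of the unit sphere of $V$, the total gradient is nearly vertical and makes an angle of about $\pi/4$ with the normal. If $\bar\phi>3\pi/4$, progress can be blocked completely there. The two vectors align only within distance $O(1/\kappa)$ of the tips $(\pm1,0)$. Tilting the normal at such a point exposes just the tip, so $V$ decreases by a fraction $O(1/\kappa)$ at most.

## 4 Methodology

In this section, we turn this observation into a general tool, apply it to three norms, and give matching algorithms. The proofs are in Appendix A.

### 4.1 Conflict-Free Methods and Barrier Norms

**Definition 4.1** (Conflict-free method). A conflict-free method is given $\mathcal L$, $\bar\phi$, $\theta_0$ and a horizon $T$. It produces iterates satisfying $\theta_t-\theta_{t+1}\in\mathbf K_t^*$ for $0\le t<T$. It may randomize, and it may adaptively query the values and all derivatives of both losses at the iterates and at other points. The number of queries is bounded in advance, independently of the splitting, but the bound is arbitrary.

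This class contains the DCGD framework with any step sizes, as well as any optimizer using such queries whose final proposal is projected onto the dual cone. It does not contain DCGD followed by Adam, whose applied update can leave the cone [3].

**Definition 4.2** (Barrier). Let $\bar\phi\in(\pi/2,\pi)$ and $q\in(0,1)$. A norm $V$ is a $(\bar\phi,q)$-barrier for $H$ if for every $x\ne0$ there is a vector $n$ such that
$$V^*(n)\le1,\qquad \langle n,x\rangle>qV(x),\qquad \langle n,Hx\rangle\le|\cos\bar\phi|\,\|n\|\,\|Hx\|. \tag{2}$$

The last inequality says that $\angle(-n,Hx)\le\bar\phi$. The map $x\mapsto n$ need not be continuous, let alone a gradient field. Nevertheless, it can be imitated by an actual loss.

Call a splitting **regular** if both losses are $C^\infty$ with $2\|H\|$-Lipschitz gradients, both vanish at the origin, both are positive with nonzero gradient elsewhere, and $\mathcal L_r$ is strongly convex. For a regular admissible splitting, the origin is the only Pareto-stationary point.

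**Proposition 4.3.** *Let $V$ be a $(\bar\phi,q)$-barrier for $H$. For every $\theta_0\neq0$, $T$, $\delta>0$ and every conflict-free method, there is a regular $\bar\phi$-admissible splitting such that, with probability at least $1-\delta$,*
$$V(\theta_t)\ge q^tV(\theta_0)\qquad\text{for all }t\le T. \tag{3}$$

In these splittings the magnitude ratio $R=\|\nabla\mathcal L_r\|/\|\nabla\mathcal L_b\|$ is very large. For deterministic methods, we can instead keep $R$ bounded by giving up the curvature bounds on the individual losses, which [2] does not assume.

**Proposition 4.4.** *Let $V$ be a $(\phi',q)$-barrier for $H$ with $\phi'<\bar\phi$. For every $\theta_0\ne0$, $T$ and every deterministic conflict-free method, (3) holds for some $\bar\phi$-admissible splitting into nonnegative $C^\infty$ losses with $1\le R\le R_0$ away from the origin. The constant $R_0$ depends only on $\phi'$ and $\bar\phi$.*

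### 4.2 Convergence Analysis

We first record the guarantee to be matched. It follows from the usual descent argument, as in [2].

**Proposition 4.5.** *Let $\mathcal L$ be any loss with $\beta$-Lipschitz gradient and $\inf\mathcal L=0$, and let the splitting be $\bar\phi$-admissible with $\bar\phi\ge\pi/2$. Then DCGD (Projection) with $\lambda=1/\beta$ satisfies*
$$\min_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\beta\,\mathcal L(\theta_0)}{T\sin^2\bar\phi}.$$
*If $\mathcal L$ is also $(\beta/\kappa)$-strongly convex, then $\mathcal L(\theta_t)\le(1-\sin^2\bar\phi/\kappa)^t\mathcal L(\theta_0)$.*

We say that $H$ **forces the rate $\varrho$** at angle $\bar\phi$ if the following holds with $\theta_0=e_1$. For every $T$, $\delta>0$ and every conflict-free method, there is a regular $\bar\phi$-admissible splitting of (1) such that, with probability at least $1-\delta$,
$$\mathcal L(\theta_t)\ge\varrho^t\mathcal L(\theta_0)\qquad\text{for all }t\le T.$$

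**Theorem 4.6.** *Let $\bar\phi\in(3\pi/4,\pi)$ and*
$$C=\frac{\sin^2\bar\phi}{\cos^2\bar\phi\,\cos^2 2\bar\phi}.$$
*For every $\kappa\ge1$ with $\kappa>C$, the matrix $H=\operatorname{diag}(1,\kappa)$ forces the rate $1-C/\kappa$.*

Since $C/\sin^2\bar\phi\to1$ as $\bar\phi\to\pi$, DCGD (Projection) is asymptotically optimal under strong conflict, including its constant. At $\bar\phi=170^\circ$, no method can guarantee a relative decrease per step that is even $17\%$ larger.

In higher dimension, the order $1/\kappa$ persists for every obtuse angle.

**Theorem 4.7.** *Let $\bar\phi\in(\pi/2,\pi)$, and let $d$ satisfy $\sin^{d-1}\bar\phi<|\cos\bar\phi|$. There is $C=C(\bar\phi,d)\ge1$ such that, for every $\kappa>C$, some $H$ of the form (1) forces the rate $1-C/\kappa$.*

The condition holds whenever $d>1+2\log(1/|\cos\bar\phi|)/\cos^2\bar\phi$. At $120^\circ$, dimension $6$ suffices. Thus, for each fixed obtuse angle and such a dimension, reducing the loss by a factor $\varepsilon\le1/2$ takes $\Theta(\kappa\log(1/\varepsilon))$ conflict-free steps in the worst case, for large $\kappa$.

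Choosing $\kappa$ according to the horizon gives a bound on the gradient norm.

**Corollary 4.8.** *Take $\bar\phi$, $d$ and $C$ from Theorem 4.6 or Theorem 4.7. Let $\beta,\Delta,\delta>0$, and let $T\ge\max\{1,1/(2C)\}$. There are a convex quadratic $\mathcal L$ on $\mathbb R^d$ with $\beta$-Lipschitz gradient and minimum $0$, and a point $\theta_0$ with $\mathcal L(\theta_0)=\Delta$, with the following property. Every conflict-free method has a regular $\bar\phi$-admissible splitting on which, with probability at least $1-\delta$,*
$$\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{\beta\Delta}{2CT}.$$

### 4.3 Sharp Angle Thresholds

Under mild conflict, the freedom in the dual cone does remove the condition number. Algorithm 1 keeps the iterate in a well-conditioned invariant subspace of $H$. Whenever the Newton step is blocked, it moves to the subspace in which the blocking constraint is cheapest to satisfy.

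**Algorithm 1** (Subspace hopping)

**Require:** a partition of the coordinates, giving subspaces $E_1,\dots,E_m$.

For $t=0,1,\dots$:

1. If $\theta_t\in\mathbf K_t^*$, move to the origin and stay there. Otherwise, let $b$ be the one of the two gradients with $\langle b,\theta_t\rangle<0$.
2. If $t=0$, let $w$ minimize $\langle b,w\rangle$ among the vectors $e_j/(H\theta_0)_j$ with $(H\theta_0)_j\ne0$.
3. If $t\ge1$, let $b^\perp$ be the component of $b$ orthogonal to $H\theta_t$, and let $w$ be the longest of its projections onto $E_1,\dots,E_m$.
4. Set $\theta_{t+1}=\dfrac{\langle b,\theta_t\rangle}{\langle b,w\rangle}\,w$.

**Theorem 4.9.** *For the loss (1) and any $\bar\phi$-admissible splitting, Algorithm 1 is conflict-free in each of the following cases. The constant $A$ depends only on $H$ and $\theta_0$.*

*(i) If $\bar\phi\le\pi/2$ and the $E_i$ are the coordinate axes, then $\theta_2=0$.*

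*(ii) If $\bar\phi>\pi/2$ and the $E_i$ are the coordinate axes, then $\|\theta_t\|\le A\big(\sqrt{d-1}\,|\cot\bar\phi|\big)^{t-1}$ for $t\ge1$.*

*(iii) If $\bar\phi>\pi/2$ and $E_i$ collects the eigenvalues in $[2^{i-1},2^i)$, then $\|\theta_t\|\le A\big(\frac13+\sqrt{1+\log_2\kappa}\,|\cot\bar\phi|\big)^{t-1}$ for $t\ge1$.*

The rate in (ii) is independent of $\kappa$, and it is less than one exactly when $\cos\bar\phi>-1/\sqrt d$. The next theorem shows that no method moves this threshold.

**Theorem 4.10.** *Suppose that $\cos\bar\phi<-1/\sqrt d$. There is $C=C(\bar\phi,d)$ such that, for every sufficiently large $\kappa$, some $H$ of the form (1) forces the rate $1-C\kappa^{-1/(d-1)}$.*

### 4.4 Consequences for the DCGD Framework

The table summarizes the optimal worst-case contraction of a quadratic total loss, for fixed $\bar\phi$ and $d$ and large $\kappa$.

| Conflict angle | Optimal asymptotic contraction per step |
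|---|---|
| $\bar\phi\le\pi/2$ | exact solution in two steps |
| $-1/\sqrt d<\cos\bar\phi<0$ | at most $(d-1)\cot^2\bar\phi<1$ |
| $\cos\bar\phi<-1/\sqrt d$ | at least $1-O(\kappa^{-1/(d-1)})$ |
| $\cos\bar\phi<-\sin^{d-1}\bar\phi$ | $1-\Theta(1/\kappa)$, attained by DCGD (Projection) |

In the plane, the last two rows coincide and the transition occurs at $135^\circ$.

Theorem 4.9 also shows that the dependence on $\bar\phi$ in Theorem 4.7 is necessary. By part (ii), the dimension must be at least $1/\cos^2\bar\phi$, so ours is optimal up to a logarithmic factor. The constant must also grow rapidly near $\pi/2$. Indeed, $\kappa=10C$ forces the rate $0.9$, and comparison with part (iii) gives $1+\log_2(10C)\ge\frac13\tan^2\bar\phi$.

Finally, Corollary 4.8 corrects a constant in [2]. For runs that do not stop at a Pareto-stationary point, the proof of Theorem 4.5 there bounds the average squared gradient norm by $2\Delta/(\lambda M(T+1))$, where $\|g_t^{\rm dual}\|\ge M\|\nabla\mathcal L(\theta_t)\|$. For DCGD (Projection) with $\lambda=1/(2\beta)$ and $M=\sin\bar\phi\le1/10$, this is smaller than our lower bound. The hypotheses in [2] give only $\langle\nabla\mathcal L,g_t^{\rm dual}\rangle\ge\frac12M^2\|\nabla\mathcal L\|^2$, which yields $4\Delta/(\lambda M^2(T+1))$. Their qualitative conclusion is unaffected, and the factor $M^{-2}$ is sharp.

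## 5 Conclusion and Discussion

In this work, we determined how far DCGD can be improved in the worst case while its updates remain in the dual cone. For any obtuse bound on the conflict angle and sufficiently many parameters, neither memory, long steps, randomization nor full knowledge of the total loss improves its order in $\kappa$ or $T$. For quadratic total losses in dimension $d$, dependence on $\kappa$ becomes unavoidable beyond the angle $\arccos(-1/\sqrt d)$.

Our hard instances are not derived from a PDE, and their boundary loss oscillates on fine scales. We can bound the curvature of both losses (Proposition 4.3) or, for deterministic methods, the ratio of their gradients (Proposition 4.4). We do not know the optimal rate when both are bounded. A faster guarantee for conflict-free training must therefore use structure beyond the assumptions of [2]. The exact exponent of $\kappa$ when the third row of the table applies but the fourth does not also remains open.

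## Appendix A. Proofs for Section 4

We say that a vector $b$ **blocks** $x$ if $-\langle b,x\rangle>qV(x)V^*(b)$. This condition is open in $(x,b)$ and invariant under positive scaling of either vector. By (2), every $x\ne0$ is blocked by some $b$ with $\angle(b,Hx)\le\bar\phi$.

If $b=\nabla\mathcal L_b(\theta_t)$ blocks $\theta_t$, then every conflict-free step satisfies
$$V(\theta_{t+1})V^*(b)\ge-\langle b,\theta_{t+1}\rangle\ge-\langle b,\theta_t\rangle>qV(\theta_t)V^*(b). \tag{4}$$
We count the iterates $\theta_0,\dots,\theta_{T-1}$ among the queries, and let $Q$ bound the total number of queries.

### Proof of Proposition 4.3

We construct a finite family of splittings, indexed by pairs $(i,j)$, on most of which the method is blocked at every iterate.

**Step 1: Local corrections.** For $p\ne0$, choose $b_p$ that blocks $p$ and satisfies $\angle(b_p,Hp)\le\bar\phi$. Adding a small positive multiple of $Hp$ makes the angle inequality strict. Rescale so that $\|b_p\|=\frac12\|Hp\|$, and put $\xi_p=b_p-Hp$.

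Consider $Hp+\tau\xi_p$ for $\tau\le1$. For $\tau\in[0,1]$, it lies on the segment from $Hp$ to $b_p$. For $\tau\le0$, its inner product with $Hp$ is at least $\|Hp\|^2$. Hence these vectors are bounded away from zero, and their angles with $Hp$ are at most $\max\{\pi/2,\angle(b_p,Hp)\}<\bar\phi$.

Consequently, there are $r_p\in(0,\|p\|/10)$ and $\eta_p>0$ such that, for all $x\in B(p,2r_p)$:

(a) $Hx+\xi_p$ blocks $x$;

(b) for all $\tau\le1$ and $\|e\|\le\eta_p$, the vector $Hx+\tau\xi_p+e$ is nonzero and makes an angle at most $\bar\phi-\eta_p$ with $Hx$.

Cover $\{1\le\|x\|\le2\}$ by finitely many of these balls $B(p_k,r_k)$, $k=1,\dots,N$. Write $\xi_k=\xi_{p_k}$ and $\eta=\min_k\eta_{p_k}$. For each $k$, the dilates $2^zB(p_k,3r_k)$, $z\in\mathbb Z$, are pairwise disjoint. Fix integers $I,J$ such that
$$QN^Q/I+2^Q/J\le\delta. \tag{5}$$

**Step 2: Cells with hidden boundaries.** For a set $S$, write $\widehat S=\bigcup_{z\in\mathbb Z}2^zS$. For $i=1,\dots,I$, define
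$$B_k^i=B\big(p_k,(1+i/I)r_k\big),\qquad D_k^i=B_k^i\setminus\bigcup_{l<k}\widehat{\overline{B_l^i}},$$
$$S_k^i=\Big\{x:\ \Big|\frac{\|x-p_k\|}{r_k}-1-\frac iI\Big|<\frac1{2I}\Big\},\qquad F^i=\bigcup_k\widehat{S_k^i}.$$
For fixed $i$, the *cells* $2^zD_k^i$ are open and pairwise disjoint, and they cover every nonzero point outside $F^i$. For fixed $k$, the sets $\widehat{S_k^i}$ are disjoint as $i$ varies. Thus any point belongs to $F^i$ for at most $N$ values of $i$.

The boundary of $D_k^i$ lies in the open set $F^i$, so $D_k^i\setminus F^i$ is compact. Choose $\chi_k^i\in C_c^\infty(D_k^i)$ with values in $[0,1]$ that equals $1$ near this compact set.

**Step 3: Sawteeth with hidden jumps.** Choose $\ell>0$ such that $\ell\|\nabla\chi_k^i\|\le\eta$ everywhere for all $i,k$, and $\ell\le\frac12\mathcal L$ on every $B(p_k,2r_k)$.

For $j=1,\dots,J$, let $s_j$ be a smooth nondecreasing function with $s_j(0)=0$ and $s_j(u+1)=s_j(u)+1$, whose derivative on $[0,1]$ has compact support in $((j-1)/J,\,j/J)$. Put $\sigma_j(u)=u-\ell s_j(u/\ell)$. Then $|\sigma_j|\le\ell$ and $\sigma_j'\le1$.

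Choose $z_0$ such that $2^zB(p_k,2r_k)\subset\{V<q^TV(\theta_0)\}$ for all $k$ and all $z<z_0$. Define
$$\Psi_{ij}(x)=\sum_{z\ge z_0}\sum_{k=1}^N4^z\chi_k^i(2^{-z}x)\,\sigma_j\big(\langle\xi_k,2^{-z}x\rangle\big),$$
$$\mathcal L_b=\gamma(\mathcal L+\Psi_{ij}),\qquad\mathcal L_r=\mathcal L-\mathcal L_b.$$
The sum is locally finite and its terms have disjoint supports. By scaling, $\Psi_{ij}$ is $C^\infty$ with bounded Hessian, vanishes near the origin, and satisfies $|\Psi_{ij}|\le\frac12\mathcal L$.

At $x=2^zy$ with $y\in D_k^i$ and $z\ge z_0$, we have
$$\nabla\mathcal L_b(x)=\gamma2^z\Big(Hy+\chi_k^i(y)\sigma_j'(u)\,\xi_k+\sigma_j(u)\nabla\chi_k^i(y)\Big),\qquad u=\langle\xi_k,y\rangle. \tag{6}$$
Elsewhere, $\nabla\mathcal L_b(x)=\gamma Hx$. By (b), for every $x\ne0$ the vector $\nabla\mathcal L_b(x)$ is nonzero and makes an angle at most $\bar\phi-\eta$ with $Hx$.

The family is finite, so the Hessians of $\mathcal L+\Psi_{ij}$ have a common bound. We can therefore fix one $\gamma>0$, the same for all $(i,j)$, so small that $\mathcal L_r$ is strongly convex, both gradients are $2\|H\|$-Lipschitz, and $\angle(\nabla\mathcal L_r(x),Hx)\le\eta$ for all $x\ne0$. Every splitting in the family is then regular and $\bar\phi$-admissible.

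**Step 4: Counting.** Fix the random seed of the method.

Call a query $x$ *bad of the first kind* if $x\in F^i$. Fix $j$. At a given $x$, at most $N$ values of $i$ make the query bad. The other values give at most $N$ different answers, because the answer is determined by the index $k$ of the cell containing $x$. At the origin there is only one answer.

As $i$ varies, the runs with no such bad query so far thus have at most $N^{s-1}$ different $s$-th query points. Hence at most $\sum_{s\le Q}N^s\le QN^Q$ values of $i$ produce a bad query of the first kind.

Call $x$ *bad of the second kind* if it lies in a cell and, with $u$ as in (6), the fractional part of $u/\ell$ lies in $((j-1)/J,\,j/J)$. Fix $i$. At a given $x$, at most one $j$ makes the query bad. For all other $j$, the function $s_j$ is constant near $u/\ell$, with value $\lfloor u/\ell\rfloor$ or $\lfloor u/\ell\rfloor+1$. There are therefore at most two answers, and only one if $x$ lies in no cell. The same count shows that at most $2^Q$ values of $j$ produce a bad query of the second kind.

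By (5), at most a fraction $\delta$ of the pairs $(i,j)$ produce any bad query. Averaging over the seed, we find one pair for which this happens with probability at most $\delta$.

Suppose that no query is bad and that (3) holds at some time $t<T$. Then $\theta_t$ lies in a cell with $z\ge z_0$, and (6) reduces to $\gamma2^z(Hy+\xi_k)$. By (a), this vector blocks $\theta_t$, so (4) gives (3) at time $t+1$. ∎

### Proof of Proposition 4.4

Set $\omega=(\bar\phi-\phi')/2$ and $\gamma=\frac14\sin\omega$. For $p\ne0$, choose $b_p$ that blocks $p$, with $\angle(b_p,Hp)\le\phi'$ and $\|b_p\|=\frac12\|Hp\|$. Put $\xi_p=b_p-Hp$ and $\xi_0=0$.

Answer a query at $p$ as if $\mathcal L_b(x)=\gamma(\mathcal L(x)+\langle\xi_p,x-p\rangle)$ near $p$ and $\mathcal L_r=\mathcal L-\mathcal L_b$. We show that any finite set of such answers comes from a splitting with the stated properties. Then (3) follows from (4).

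Around the distinct nonzero query points, take small disjoint balls that avoid the origin. In each ball, choose a smooth compactly supported cutoff $\chi_p$ with values in $[0,1]$ that equals $1$ near $p$. By taking $\chi_p$ to be a slowly varying function of $\log\|x-p\|$, we can make $\|x-p\|\,\|\nabla\chi_p(x)\|$ uniformly as small as we wish. Let
$$\Psi(x)=\sum_p\chi_p(x)\langle\xi_p,x-p\rangle,\qquad\mathcal L_b=\gamma(\mathcal L+\Psi),\qquad\mathcal L_r=\mathcal L-\mathcal L_b.$$

On the ball around $p$, the gradient of $\mathcal L+\Psi$ is then arbitrarily close to the segment from $Hp$ to $b_p$. Vectors on this segment have norm between $\frac12\cos(\phi'/2)\|Hp\|$ and $\|Hp\|$, and their angle with $Hp$ is at most $\phi'$. We can thus ensure that $|\Psi|\le\frac12\mathcal L$ and that, for all $x\ne0$,
$$\angle(\nabla\mathcal L_b(x),Hx)\le\phi'+\omega,\qquad \tfrac\gamma4\cos(\phi'/2)\le\frac{\|\nabla\mathcal L_b(x)\|}{\|Hx\|}\le2\gamma.$$
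It follows that $\angle(\nabla\mathcal L_r(x),Hx)\le\omega$ and $\frac12\le\|\nabla\mathcal L_r(x)\|/\|Hx\|\le\frac32$. The losses are nonnegative, the splitting is $\bar\phi$-admissible, and $1\le R\le6/(\gamma\cos(\phi'/2))$. ∎

### Proof of Proposition 4.5

The total gradient lies in the convex cone generated by the two gradients, so its angle with either nonzero gradient is at most $\bar\phi$. If it conflicts with one of them, that angle lies in $(\pi/2,\bar\phi]$. In all cases,
$$\langle\nabla\mathcal L(\theta_t),g_t^{\rm dual}\rangle=\|g_t^{\rm dual}\|^2\ge\sin^2\bar\phi\,\|\nabla\mathcal L(\theta_t)\|^2.$$
Smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\sin^2\bar\phi}{2\beta}\|\nabla\mathcal L(\theta_t)\|^2.$$
Summing over $t$ proves the first claim. The second follows from $\|\nabla\mathcal L\|^2\ge2(\beta/\kappa)\mathcal L$. ∎

### Proof of Theorem 4.6

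Let $\alpha=\pi-\bar\phi\in(0,\pi/4)$ and $q=\sqrt{1-C/\kappa}$. Define
$$u_\psi=(\cos\psi,\sin\psi),\qquad n_\psi=\frac{u_\psi}{\|u_\psi\|_{H^{-1}}},\qquad V(x)=\max_{|\psi|\le\alpha}|\langle n_\psi,x\rangle|.$$
Then $V$ is a norm with $V\le\|\cdot\|_H$ and $V(e_1)=1$. Moreover, $V^*(n_\psi)\le1$ for $|\psi|\le\alpha$.

We verify (2). By scaling and reflection symmetry, we may assume that $Hx=u_\vartheta$ with $\vartheta\in[0,\pi/2]$. Let $\tilde\psi$ denote the polar angle of $H^{-1/2}u_\psi$. On $[-\pi/2,\pi/2]$, the map $\psi\mapsto\tilde\psi$ is odd and increasing, and $|\tilde\psi|\le|\psi|$. We have
$$\langle n_\psi,x\rangle=\|x\|_H\cos(\tilde\vartheta-\tilde\psi).$$

**Case (i): $\vartheta\ge2\alpha$.** Since $x$ has nonnegative coordinates, the maximum defining $V(x)$ is attained in $[0,\alpha]$, and hence at $\psi=\alpha$. Thus $\langle n_\alpha,x\rangle=V(x)$, and $\angle(n_\alpha,Hx)=\vartheta-\alpha\ge\alpha$.

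**Case (ii): $\vartheta<2\alpha$.** Take $\psi=\vartheta-\alpha\in[-\alpha,\alpha)$, so that $\angle(n_\psi,Hx)=\alpha$. Then $0<\tilde\vartheta-\tilde\psi<\pi/2$. Computing the determinant of $H^{-1/2}u_\psi$ and $H^{-1/2}u_\vartheta$ gives
$$\sin^2(\tilde\vartheta-\tilde\psi)=\frac{\sin^2\alpha}{\kappa\,\|u_\psi\|_{H^{-1}}^2\|u_\vartheta\|_{H^{-1}}^2}\le\frac{\sin^2\alpha}{\kappa\cos^2\psi\,\cos^2\vartheta}<\frac C\kappa.$$
Therefore $\langle n_\psi,x\rangle>q\|x\|_H\ge qV(x)$.

Hence $V$ is a $(\bar\phi,q)$-barrier. Proposition 4.3 gives $\mathcal L(\theta_t)\ge\frac12V(\theta_t)^2\ge q^{2t}\mathcal L(\theta_0)$. ∎

### Proof of Theorem 4.7

Let $m=d-1$ and $c_0=|\cos\bar\phi|$. By continuity, we can choose $c\in(0,c_0)$ such that $s=\sqrt{1-c^2}$ satisfies $s^m<c_0$. Next choose $\eta\in(0,1)$ with
$$(1+2\eta)c\le c_0,\qquad(1+\eta)^ms^m\le c_0. \tag{7}$$
Put $\nu=1/(1+\eta)$ and $p_k=cs^{-k}$. By induction, $1+p_1^2+\dots+p_k^2=s^{-2k}$.

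Write points as $x=(y,x_1,\dots,x_m)$, and set
$$H=\operatorname{diag}(1,a_1,\dots,a_m),\qquad a_k=\kappa\,\eta^{2(m-k)},\qquad\epsilon=\frac{2}{\eta^2a_1}=\frac{2\eta^{-2m}}{\kappa}.$$
We assume $\kappa>6\eta^{-2m}$, so that $\epsilon<1/3$ and $a_1>1$. Define
$$S_k=\sum_{j=1}^kp_j|x_j|,\qquad W=\max_{1\le k\le m}\nu^kS_k,\qquad V(x)=|y|+W.$$
Then $V$ is a norm. Every vector
$$n=(1,\pm\nu^kp_1,\dots,\pm\nu^kp_k,0,\dots,0)$$
satisfies $V^*(n)\le1$ and $\|n\|\ge\nu^ks^{-k}$.

We verify (2) with $q=1-3\epsilon$. By symmetry, we may assume that all coordinates of $x$ are nonnegative.

**Case (i): $W\le\epsilon y$.** Take $k=m$ and all signs negative. Then
$$\langle n,x\rangle\ge y-W=V(x)-2W>qV(x).$$
Moreover, by (7),
$$\langle n,Hx\rangle\le y\le\|Hx\|\le(1+\eta)^ms^m\|n\|\|Hx\|\le c_0\|n\|\|Hx\|.$$

**Case (ii): $W>\epsilon y$.** Let $k$ attain the maximum defining $W$, and take all signs positive. Then $\langle n,x\rangle=V(x)$.

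With $S_0=0$, maximality gives $S_k\ge(1+\eta)S_{k-1}$. Hence $S_{k-1}\le p_kx_k/\eta$ and $S_k\le2p_kx_k/\eta$. Using $y<\nu^kS_k/\epsilon$ and $a_j\le\eta^2a_k$ for $j<k$, we obtain
$$\begin{aligned}
\langle n,Hx\rangle&\le\nu^k\big(S_k/\epsilon+\eta^2a_kS_{k-1}+a_kp_kx_k\big)\\
&\le\nu^kp_kx_k\,(\eta a_1+\eta a_k+a_k)\\
&\le(1+2\eta)\,c\,\nu^ks^{-k}\|Hx\|\\
&\le c_0\|n\|\|Hx\|.
\end{aligned}$$

Thus $V$ is a $(\bar\phi,q)$-barrier. We have $V(e_1)=1$, and the Cauchy–Schwarz inequality gives $V(x)^2\le(1+s^{-2m}/a_1)\|x\|_H^2$. By Proposition 4.3, for $1\le t\le T$,
$$\frac{\mathcal L(\theta_t)}{\mathcal L(\theta_0)}\ge\frac{(1-3\epsilon)^{2t}}{1+s^{-2m}/a_1}\ge\Big(1-\frac C\kappa\Big)^t,\qquad C=(12+s^{-2m})\,\eta^{-2m},$$
provided that $\kappa>C$. This also implies our earlier assumption on $\kappa$. ∎

### Proof of Corollary 4.8

Take $\kappa=2CT$, so that $\kappa\ge1$ and $\kappa>C$. Multiply $H$ by $\beta/\kappa$, and rescale $\theta_0$ so that $\mathcal L(\theta_0)=\Delta$. Neither operation affects (2) or the proof of Proposition 4.3.

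With probability at least $1-\delta$, we have $\mathcal L(\theta_t)\ge(1-\frac1{2T})^T\Delta\ge\Delta/2$ for all $t\le T$. Hence
$$\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{2\beta}{\kappa}\mathcal L(\theta_t)\ge\frac{\beta\Delta}{2CT}.\qquad∎$$

### Proof of Theorem 4.9

A step to the origin is taken only when it is conflict-free. Every other step satisfies $\langle b,\theta_t-\theta_{t+1}\rangle=0$. Since the other gradient is $H\theta_t-b$, such a step is conflict-free if $\langle H\theta_t,\theta_t-\theta_{t+1}\rangle\ge0$.

**The first step.** Let $x=\theta_0$ and $g=Hx$. For each $j$ with $x_j\ne0$, put $y_j=\langle g,x\rangle e_j/g_j$. Then $x$ is a convex combination of the $y_j$, with weights $g_jx_j/\langle g,x\rangle$. The index chosen by the algorithm therefore satisfies
$$\langle b,y_j\rangle\le\langle b,x\rangle<0.$$
Thus $\theta_1=\tau y_j$ for some $\tau\in(0,1]$, and $\langle g,x-\theta_1\rangle=(1-\tau)\langle g,x\rangle\ge0$. The point $\theta_1$ lies on a coordinate axis, and $\|\theta_1\|\le A:=\max_j\|y_j\|$.

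**Part (i).** The total gradient at $\theta_1$ is a positive multiple of $\theta_1$. It belongs to the dual cone because the two gradients have a nonnegative inner product. Hence $\theta_2=0$.

**Parts (ii) and (iii).** Suppose that $x=\theta_t\in E_j$ and $\langle b,x\rangle<0$. Then $g=Hx\in E_j$. Write $b=b_\parallel g/\|g\|+b^\perp$, and let $x^\perp\in E_j$ be the component of $x$ orthogonal to $g$.

Since $\angle(b,g)\le\bar\phi$, we have $-b_\parallel\le|\cot\bar\phi|\,\|b^\perp\|$. The projection of $b^\perp$ onto $E_j$ is no longer than $w$, and $\langle g,x\rangle>0$. Therefore
$$0<-\langle b,x\rangle\le|\cot\bar\phi|\,\|b^\perp\|\,\|x\|+\|w\|\,\|x^\perp\|.$$
In particular, $w\ne0$.

Because $g\in E_j$, the projection of $b^\perp$ onto each $E_i$ is orthogonal to $g$. Hence $\langle g,w\rangle=0$ and $\langle b,w\rangle=\|w\|^2$. The step is thus well defined and conflict-free, the new iterate lies in one of the $E_i$, and
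$$\|\theta_{t+1}\|\le|\cot\bar\phi|\,\frac{\|b^\perp\|}{\|w\|}\,\|x\|+\|x^\perp\|. \tag{8}$$

In (ii), $x^\perp=0$ and $b^\perp$ has at most $d-1$ nonzero coordinates, so $\|b^\perp\|\le\sqrt{d-1}\,\|w\|$.

In (iii), $\|b^\perp\|\le\sqrt{1+\log_2\kappa}\,\|w\|$. Also, $\|x^\perp\|\le\|x-g/(3\cdot2^{j-2})\|\le\|x\|/3$.

Substituting into (8) proves both claims. ∎

### Proof of Theorem 4.10

Set
$$\eta=\sqrt d\,|\cos\bar\phi|-1>0,\qquad\rho=\kappa^{1/(d-1)},\qquad h_j=\rho^{j-1},\qquad\epsilon=\frac1{\eta\rho}.$$
Take $\kappa$ large enough that $q=1-2d\epsilon>0$. We show that $V(x)=\sum_j|x_j|$ is a $(\bar\phi,q)$-barrier.

By symmetry, let $x\ne0$ have nonnegative coordinates. Put $n_j=1$ if $x_j>\epsilon V(x)$, and $n_j=-1$ otherwise. Then $V^*(n)=1$ and $\|n\|=\sqrt d$. At least one entry of $n$ equals $1$, because $\epsilon<1/d$. Hence
$$\langle n,x\rangle\ge\big(1-2(d-1)\epsilon\big)V(x)>qV(x).$$
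Let $k$ be the largest index with $n_k=1$. Then
$$\langle n,Hx\rangle\le h_kx_k+\frac{h_k}{\rho}V(x)\le(1+\eta)h_kx_k\le|\cos\bar\phi|\,\|n\|\,\|Hx\|.$$
This proves (2).

Finally, $V(e_1)=1$ and $V(x)^2\le(1+d/\rho)\|x\|_H^2$. For large $\kappa$ and $1\le t\le T$, Proposition 4.3 gives
$$\frac{\mathcal L(\theta_t)}{\mathcal L(\theta_0)}\ge\frac{q^{2t}}{1+d/\rho}\ge\Big(1-\frac{d+4d/\eta}{\rho}\Big)^t.\qquad∎$$
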